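# Controlling Multiple Errors by Counting Cycles: A Short Proof of a PAC-Bayes Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adams, Shawe-Taylor and Guedj proved a PAC-Bayes bound on the Kullback-Leibler divergence between the empirical and true distributions of $M$ error types. We give a short, self-contained proof of their theorem, covering both simple and soft hypotheses. The exponential moment behind the bound is at most the expected number of $M$-colourings of the sample that a random map preserves. Counting these colourings through the cycles of the map leaves a single sum, and Vandermonde's identity with a Gaussian integral then yields the constant in the theorem. The argument needs no Stirling approximation, induction or estimate of a multidimensional sum. It also gives a slightly smaller constant and removes the assumption on the sample size.

## 1 Introduction

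PAC-Bayes bounds certify the performance of a randomised predictor using the data on which it was trained. They go back to McAllester (1998). A standard form, due to Seeger (2002) and Maurer (2004), controls the KL-divergence between the empirical and true error rates. A single error rate cannot distinguish a false alarm from a missed diagnosis, so Adams et al. (2024) extended this form to $M$ user-specified *error types*. Their inequality constrains every weighting of the error types at once.

Most of the work in their proof goes into the constant inside the logarithm. They first reduce to multinomial samples by a convex comparison lemma, proved with two inductions. This leaves a sum over the lattice points of a simplex, which they split by faces and estimate using both sides of Stirling's approximation. The sum over each face is bounded by an induction on its dimension. That induction rests on a Riemann sum lemma, one case of which is imported from Maurer (2004), and on an inductive evaluation of a beta integral.

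**Error types as colours.** Colour each of the $m$ sample points by the type of error made on it. The likelihood of this colouring under its own empirical distribution equals the probability that a uniformly random map from the sample to itself preserves every colour. The constant we need is the sum of these likelihoods, so it is the expected number of colourings that the map preserves. A preserved colouring is just a choice of one colour per cycle, and these choices can be counted exactly. The only analysis left is to compare one sum with one integral, whatever the value of $M$.

**Relation to previous results.** The proof of Adams et al. (2024) is the only earlier one we know that gives their constant for general $M$. Biggs and Guedj (2023) consider dependent sequences, but quote the estimate of the constant from that work. Our reduction to an exponential moment is the usual one (see Bégin et al., 2016). We handle soft hypotheses by sampling their predictions, which is a probabilistic form of Maurer's convexity argument.

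The exact formula in our Lemma 1 is classical. It is a case of an identity of Hurwitz (Riordan, 1968, p. 25), which Younsi (2012) applied to the PAC-Bayes constants for $M=2,3$. Prodinger (2013) derives it from the tree function and Cauchy's integral formula, and Chen et al. (2013) relate the cases $M=2,3$ by a bijection on trees. In universal coding the same quantity is the sum of Shtarkov (1987), which Mononen and Myllymäki (2008) connect to the birthday problem. The closest probabilistic result is that of Guo and Richardson (2021), who obtain the formula as a bound on the multinomial exponential moment using a recurrence and two inductions.

The link with mappings is also known. The tree polynomials of Knuth and Pittel (1989) count maps by their cycles, and Pitman (2001) interprets Hurwitz's identities through random mappings. Our count follows this tradition and needs no enumeration of trees. Our contribution is the resulting proof of the theorem, and in particular Lemma 2, which obtains the constant of Adams et al. term by term from the single sum.

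**Outline.** Section 2 gives the definitions and Section 3 states the theorem. Section 4 contains the whole proof. Section 5 discusses the scope of the method.

## 2 Notation

Write $[n]=\{1,\dots,n\}$, let $\mathcal M(A)$ denote the probability measures on $A$, and let $\triangle_M$ denote the probability vectors of length $M$. We make the customary measurability assumptions throughout.

Fix an input set $\mathcal X$, an output set $\mathcal Y$, a distribution $D\in\mathcal M(\mathcal X\times\mathcal Y)$ and a partition $E_1,\dots,E_M$ of $\mathcal Y^2$ into error types. A *soft* hypothesis is a map $h:\mathcal X\to\mathcal M(\mathcal Y)$. A *simple* hypothesis $h:\mathcal X\to\mathcal Y$ is treated as a soft one whose values are point masses. The *risk vector* $\boldsymbol R_D(h)\in\triangle_M$ has coordinates
$$
R_D^j(h):=\mathbb P_{(x,y)\sim D,\ \hat y\sim h(x)}\big((\hat y,y)\in E_j\big).
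$$
For a sample $S=((x_i,y_i))_{i=1}^m$, replacing $D$ by the empirical distribution of $S$ defines $\boldsymbol R_S(h)$. Averaging over $h\sim Q$ defines $\boldsymbol R_D(Q)$ and $\boldsymbol R_S(Q)$.

For $\boldsymbol q,\boldsymbol r\in\triangle_M$, let $\mathrm{kl}(\boldsymbol q\|\boldsymbol r):=\sum_j q_j\ln(q_j/r_j)$, where a term is $0$ if $q_j=0$ and $\infty$ if $q_j>0=r_j$. This function is non-negative, jointly convex and lower semicontinuous, so Jensen's inequality applies to it. We write $\mathrm{KL}(Q\|P)$ for the KL-divergence between distributions on hypotheses.

A *colouring* is a map $c:[m]\to[M]$. Its vector of colour frequencies $\boldsymbol q^c\in\triangle_M$ is given by $q^c_j:=|c^{-1}(j)|/m$. Finally, put
$$
\eta(m,M):=\sum_{c:[m]\to[M]}\ \prod_{i=1}^m q^c_{c(i)},
\qquad
p_k:=\frac{m!}{(m-k)!\,m^k}=\prod_{i=0}^{k-1}\Big(1-\frac im\Big)\quad(0\le k\le m).
$$

## 3 Main result

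The following is Theorem 1 of Adams et al. (2024), without their assumption that $m\ge M$.

**Theorem 1.** *Let $\mathcal H$ be a class of simple or soft hypotheses, and fix $P\in\mathcal M(\mathcal H)$, $\delta\in(0,1]$ and $m\ge1$. With probability at least $1-\delta$ over $S\sim D^m$, every $Q\in\mathcal M(\mathcal H)$ satisfies*
$$
\mathrm{kl}\big(\boldsymbol R_S(Q)\|\boldsymbol R_D(Q)\big)\le\frac1m\left[\mathrm{KL}(Q\|P)+\ln\frac{\xi(m,M)}{\delta}\right],\tag{1}
$$
*where*
$$
\xi(m,M):=\sqrt\pi\,e^{1/(12m)}\Big(\frac m2\Big)^{\frac{M-1}2}\sum_{z=0}^{M-1}\binom Mz\Big(\frac2m\Big)^{z/2}\Gamma\Big(\frac{M-z}2\Big)^{-1}\in\mathcal O\big((mM)^M\big).
$$
*The bound remains true if the factor $e^{1/(12m)}$ is deleted.*

Substituting $s=M-z$ puts the constant in the form we will use:
$$
\xi(m,M)=e^{1/(12m)}\sum_{s=1}^M\binom Ms b_s,
\qquad\text{where}\qquad
b_s:=\frac{\sqrt\pi\,(m/2)^{(s-1)/2}}{\Gamma(s/2)}.\tag{2}
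$$

Like Adams et al., we first prove (1) with the smaller constant $\eta(m,M)$. They loosen it to $\xi(m,M)$ to make the bound computable. Lemma 1 shows that one can also use $\eta(m,M)$ directly, since it is a sum of only $m+1$ explicit terms.

## 4 Proof of the main bound

There are three steps. Proposition 1 establishes the bound with the constant $\eta(m,M)$, Lemma 1 evaluates this constant, and Lemma 2 compares it with (2).

We use the change of measure inequality (Csiszár, 1975; Donsker and Varadhan, 1975): for measurable $\phi:\mathcal H\to[0,\infty]$,
$$
\mathbb E_Q\,\phi\le \mathrm{KL}(Q\|P)+\ln\mathbb E_P\,e^{\phi}.\tag{3}
$$
Indeed, if the right-hand side is finite and $\rho=dQ/dP$, then Jensen's inequality gives $\mathbb E_Q\ln(e^\phi/\rho)\le\ln\mathbb E_Q(e^\phi/\rho)\le\ln\mathbb E_P\,e^\phi$.

**Proposition 1.** *Under the assumptions of Theorem 1, with probability at least $1-\delta$, inequality (1) holds for every $Q$ with $\eta(m,M)$ in place of $\xi(m,M)$.*

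*Proof.* Let $\phi_S(h):=m\,\mathrm{kl}(\boldsymbol R_S(h)\|\boldsymbol R_D(h))$. Fix $h$ and write $\boldsymbol r=\boldsymbol R_D(h)$. Given $S\sim D^m$, draw predictions $\hat y_i\sim h(x_i)$ independently, and let $C(i)$ be the error type of $(\hat y_i,y_i)$. Then $C(1),\dots,C(m)$ are i.i.d. with law $\boldsymbol r$, and $\mathbb E[\boldsymbol q^C\mid S]=\boldsymbol R_S(h)$. By Jensen's inequality conditionally on $S$,
$$
\mathbb E_S\,e^{\phi_S(h)}
\le\mathbb E\,e^{m\,\mathrm{kl}(\boldsymbol q^C\|\boldsymbol r)}
=\mathbb E\prod_{i=1}^m\frac{q^C_{C(i)}}{r_{C(i)}}
\le\eta(m,M).\tag{4}
$$
In the last step, $\mathbb P(C=c)=\prod_i r_{c(i)}$ cancels the denominator, and any colourings of probability zero only add non-negative terms to $\eta(m,M)$.

By Tonelli's theorem and Markov's inequality, $\mathbb E_P\,e^{\phi_S}\le\eta(m,M)/\delta$ with probability at least $1-\delta$. On this event, joint convexity of $\mathrm{kl}$ and (3) give, for every $Q$,
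$$
m\,\mathrm{kl}\big(\boldsymbol R_S(Q)\|\boldsymbol R_D(Q)\big)\le\mathbb E_Q\,\phi_S\le\mathrm{KL}(Q\|P)+\ln\frac{\eta(m,M)}\delta.\qquad\square
$$

**Lemma 1.** *For $m\ge1$ and $M\ge2$,*
$$
\eta(m,M)=\sum_{k=0}^m p_k\binom{k+M-2}{M-2}.\tag{5}
$$

*Proof.* Let $f:[m]\to[m]$ be a uniformly random map. For a fixed colouring $c$, the events $c(f(i))=c(i)$ are independent and have probabilities $q^c_{c(i)}$. Hence
$$
\eta(m,M)=\mathbb E_f\,\#\{c: c\circ f=c\}.
$$

Iterating $f$ from any point leads into exactly one cycle. A colouring with $c\circ f=c$ is therefore a free choice of one colour for each cycle of $f$. Record this choice as $(A_1,\dots,A_{M-1})$, where $A_j$ is the union of the cycles of colour $j$, and the remaining cycles have colour $M$. A set is a union of cycles exactly when $f$ permutes it. So we are counting tuples of $M-1$ disjoint, possibly empty, subsets of $[m]$, each of which $f$ permutes.

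Fix the sizes $|A_j|=k_j$, with total $k\le m$. The expected number of such tuples is
$$
\underbrace{\frac{m!}{(m-k)!\,\prod_j k_j!}}_{\text{choices of the sets}}
\ \cdot\
\underbrace{\frac{\prod_j k_j!}{m^k}}_{\text{probability that } f \text{ permutes each}}
=\ p_k .
$$
There are $\binom{k+M-2}{M-2}$ ways to write $k$ as an ordered sum of $M-1$ non-negative integers, which gives (5). $\square$

**Lemma 2.** *For $m\ge1$ and $M\ge1$, we have $\eta(m,M)\le\sum_{s=1}^M\binom Ms b_s$.*

*Proof.* Note that $b_1=1$. Both sides equal $1$ when $M=1$, so let $M\ge2$. The terms $k=0,1$ of (5) add up to $M=\binom M1b_1$. For $2\le k\le m$ and $t\in[k-2,k-1]$, the inequality $1-u\le e^{-u}$ gives
$$
p_k\le e^{-k(k-1)/(2m)}\le e^{-t^2/(2m)},
$$
and Vandermonde's identity gives
$$
\binom{k+M-2}{M-2}=\sum_{s=2}^M\binom M{M-s}\binom{k-2}{s-2}\le\sum_{s=2}^M\binom Ms\frac{t^{s-2}}{(s-2)!}.
$$
Multiplying these bounds, integrating over $t\in[k-2,k-1]$ and summing over $k$, we find
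$$
\eta(m,M)\le\binom M1b_1+\sum_{s=2}^M\binom Ms\int_0^\infty\frac{t^{s-2}}{(s-2)!}\,e^{-t^2/(2m)}\,dt .
$$
The integral is a standard Gaussian moment. The substitution $u=t^2/(2m)$ and the duplication formula $\Gamma(\frac{s-1}2)\Gamma(\frac s2)=2^{2-s}\sqrt\pi\,(s-2)!$ evaluate it as
$$
\frac{(2m)^{(s-1)/2}\,\Gamma(\frac{s-1}2)}{2\,(s-2)!}=b_s.\qquad\square
$$

*Proof (of Theorem 1).* Lemma 2 and (2) give $\eta(m,M)\le e^{-1/(12m)}\xi(m,M)$. Proposition 1 therefore yields (1), with or without the factor $e^{1/(12m)}$. For the order of the constant, $\Gamma(s/2)\ge\sqrt\pi/2$ for every integer $s\ge1$, so (2) gives $\xi(m,M)\le e^{1/12}\,2^{M+1}m^{(M-1)/2}\in\mathcal O((mM)^M)$. $\square$

## 5 Perspectives

When $h$ is simple and every error type has positive probability, both inequalities in (4) are equalities. Thus (5) is the best distribution-free bound on this exponential moment. A smaller constant in Proposition 1 would have to come from changing another part of the PAC-Bayes argument.

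One such change is to use the moment of $\lambda\phi_S$ for some $\lambda\in(0,1)$, and the count adapts to this case. Arguing as in (4) and applying the weighted AM-GM inequality gives
$$
\mathbb E_S\,e^{\lambda\phi_S(h)}\le\sum_c\prod_{i=1}^m\big(\lambda q^c_{c(i)}+(1-\lambda)r_{c(i)}\big).
$$
Add $M$ absorbing points, the $j$th of which has fixed colour $j$. Independently for each $i\in[m]$, let $f(i)$ be uniform on $[m]$ with probability $\lambda$, and the $j$th absorbing point with probability $(1-\lambda)r_j$. The right-hand side is again the expected number of preserved colourings, and these still correspond to colourings of the cycles inside $[m]$. The proof of Lemma 1 then gives (5) with $\lambda^kp_k$ in place of $p_k$. This recovers the moment generating function bound of Guo and Richardson (2021). It also explains why their polynomial does not depend on $\boldsymbol r$: the choice among the absorbing points has no effect on the cycles inside $[m]$.

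## References

R. Adams, J. Shawe-Taylor and B. Guedj. Controlling multiple errors simultaneously with a PAC-Bayes bound. *NeurIPS*, 2024. arXiv:2202.05560.

L. Bégin, P. Germain, F. Laviolette and J.-F. Roy. PAC-Bayesian bounds based on the Rényi divergence. *AISTATS*, 2016.

F. Biggs and B. Guedj. Tighter PAC-Bayes generalisation bounds by leveraging example difficulty. *AISTATS*, 2023. arXiv:2210.11289.

W. Y. C. Chen, J. F. F. Peng and H. R. L. Yang. Decomposition of triply rooted trees. 2013. arXiv:1212.6468.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

F. R. Guo and T. S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Transactions on Information Theory*, 67, 2021. arXiv:2003.08614.

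D. E. Knuth and B. Pittel. A recurrence related to trees. *Proceedings of the American Mathematical Society*, 105:335–349, 1989.

A. Maurer. A note on the PAC Bayesian theorem. 2004. arXiv:cs/0411099.

D. McAllester. Some PAC-Bayesian theorems. *COLT*, 1998.

T. Mononen and P. Myllymäki. On the multinomial stochastic complexity and its connection to the birthday problem. *International Conference on Information Theory and Statistical Learning*, 2008.

J. Pitman. Random mappings, forests, and subsets associated with Abel-Cayley-Hurwitz multinomial expansions. *Séminaire Lotharingien de Combinatoire*, 46, Article B46h, 2001.

H. Prodinger. An identity conjectured by Lacasse via the tree function. 2013. arXiv:1301.3669.

J. Riordan. *Combinatorial Identities*. Wiley, 1968.

M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3, 2002.

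Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

M. Younsi. Proof of a combinatorial conjecture coming from the PAC-Bayesian machine learning theory. 2012. arXiv:1209.0824.
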